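\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{infthm}[theorem]{Informal Theorem}
\newcommand{\tg}{\texttt{textGrain}}
\DeclareMathOperator{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Unif}{Unif}
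\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sE}{\mathsf E}
\newcommand{\hel}{\mathsf h}
\newcommand{\Pseq}{\Pi^{\mathrm{seq}}_n}
\newcommand{\Pall}{\Pi^{\mathrm{all}}_n}
\newcommand{\dd}{\,\mathrm d}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\allowdisplaybreaks[1]
\title{Watermark detection when the editor reads the text:\\ which watermark is optimal in the sparse regime?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixture model for edited watermarked text assumes that a token survives independently of which token it is. We remove this assumption. Our editor sees the text and the language model, but not the keys, and chooses which fraction $\varepsilon$ of the positions to keep; rewritten positions receive fresh keys. We work in the sparse regime $\varepsilon,\Delta\to0$, where no token has probability above $1-\Delta$, and let the watermark spend a fraction $\beta$ of the model's entropy. First, for $\varepsilon\asymp n^{-p}$ and $\Delta\asymp n^{-q}$, such an editor moves the boundary of pivot-based detection of Gumbel-max from $2p+q=1$ down to $p+q=1/2$, and no choice of the parameters of \tg\ does better. Second, we find the limit over all watermarks. The minimax power of unbiased token-by-token watermarks at level $\alpha$ is $\Phi(\varepsilon\sqrt{n\beta\Delta}-z_\alpha)+o(1)$. As $\alpha\to0$, the sharp threshold for power tending to one is $n=2\log(1/\alpha)/(\beta\Delta\varepsilon^2)$, even among unbiased watermarks with unlimited lookahead. A new \emph{veto} watermark attains both limits with a sum test, and we also determine the exact first-order cost of in-place substitutions. Third, we go beyond the sparse regime. For i.i.d.\ label-symmetric next-token distributions, and editors who select tokens by their probability and rewrite at least a quarter of them on average, a variant of the veto watermark with $\beta=1$ needs at most a universal constant times the text length of any unbiased token-by-token watermark.
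\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark couples the output of a language model to a secret key, so that the key holder can later recognize the text \citep{kirchenbauer2023,aaronson2023,dathathri2024}. Most text is edited before it is tested, and watermarks are therefore compared by how much editing they withstand. \citet{li2024robust} made this comparison precise through a sparse mixture model, and found the detection boundary of the Gumbel-max watermark. \citet{bb2026} applied the same model to \tg\ \citep{textgrain2026}, a deployed watermark that limits the sampling entropy consumed by the key. They report that \tg\ has a smaller detectable region than Gumbel-max, that a sum test suffices in this smaller region, and that adding transport columns wins the lost region back.

All these conclusions concern a \emph{blind} editor, who decides the fate of a token without looking at it. A proofreader does look, and unusual words are natural candidates for revision. Practical attacks target such words on purpose \citep{cheng2025,chang2025}. \citet{ye2026} points out that these editors fall outside the mixture model even though they know nothing about the key. This paper determines the limits of detection against them. The main findings are these.
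\begin{itemize}
\item The extra region detected by Gumbel-max pivots is due entirely to rare tokens, and an editor can remove those.
\item A watermark can instead store the same order of evidence in the \emph{most likely} tokens.
\item Doing so is minimax optimal, including the constant, and the optimal detector is a sum test.
\end{itemize}

We first recall the two existing schemes. Let $\cW$ be a vocabulary of size $V\ge2$. For a next-token distribution (NTP) $P$, let $H(P)$ be its entropy and let $\Delta(P)=1-\max_wP_w$. The Gumbel-max key at one position consists of independent uniform variables $(U_w)_{w\in\cW}$. The emitted token is $W=\arg\max_wU_w^{1/P_w}$, and its \emph{pivot} is $Y=U_W$. The \tg\ key has three independent parts: a random partition $\mathsf g:\cW\to[B]$, a $B\times m$ table of independent standard Gumbel variables $Z_{ij}$, and a uniform column $J\in[m]$. Let $P^{\mathrm{blk}}$ be the image of $P$ under $\mathsf g$. Among the couplings $\pi$ of $P^{\mathrm{blk}}$ and $\Unif([m])$, \tg\ solves
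\begin{equation}\label{eq:ot}
\max\sum_{i,j}\pi(i,j)Z_{ij}\quad\text{subject to}\quad
\KL\bigl(\pi\,\|\,P^{\mathrm{blk}}\otimes\Unif([m])\bigr)\le\beta H(P).
\end{equation}
It then draws a block from $m\pi(\cdot,J)$, and a token from $P$ restricted to that block. The pivot is $Y=\exp(-e^{-Z_{\mathsf g(W),J}})$. Under either scheme, human text has independent uniform pivots.

In the mixture model, each of $n$ positions keeps its pivot with probability $\varepsilon_n\asymp n^{-p}$, whatever its token, and otherwise receives a uniform pivot. The NTPs satisfy $\Delta(P_t)\asymp\Delta_n\asymp n^{-q}$. A \emph{selective} editor instead chooses the $\varepsilon_nn$ surviving positions after reading the text. This raises three questions.
\begin{itemize}
\item Do the known detection boundaries survive selective editing?
\item What is the best power that any unbiased watermark with entropy budget $\beta$ can guarantee, and can a sum test attain it?
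\item What determines detectability when token uncertainty varies across the text, and can one detector adapt to it?
\end{itemize}
The first two have the following answers.

\begin{infthm}\label{inf}
Let $\varepsilon_n,\Delta_n\to0$. Take the worst case over models with $\Delta(P_t)\ge\Delta_n$, and over key-oblivious editors that keep at least $\varepsilon_nn$ positions and refresh the keys of the others.
\begin{itemize}
\item[(i)] \textit{If $p+q>1/2$, every test based on Gumbel-max or \tg\ pivots is asymptotically powerless.}
\item[(ii)] \textit{The best level-$\alpha$ power of an unbiased token-by-token watermark with budget $\beta_n$ is}
\[
\Phi\bigl(\varepsilon_n\sqrt{n\beta_n\Delta_n}-z_\alpha\bigr)+o(1).
\]
\item[(iii)] \textit{If $\beta_n\asymp n^{-r}$, the detection boundary over all unbiased watermarks is $2p+q+r=1$.}
\end{itemize}
\end{infthm}

\paragraph{Our Contributions.} The formal results are as follows; Table~\ref{tab} collects the boundaries.
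\begin{itemize}
\item \textbf{Existing watermarks lose under selective edits.} Proposition~\ref{prop:collapse} proves (i) for all $B$, $m$ and $\beta$. It extends to detectors that use the whole key, for \tg\ when $m$ is bounded and for Gumbel-max when $V\gtrsim1/\Delta_n$.
\item \textbf{A limit for every unbiased watermark.} Theorem~\ref{thm:converse} bounds, in finite samples, the evidence that survives one explicit editor. The watermark may choose the whole text jointly from all the keys, and the detector may know both the model and the editor.
\item \textbf{The veto watermark attains the limit with a sum test.} Theorem~\ref{thm:main} proves (ii). As $\alpha\to0$, it also gives the sharp text length over all unbiased watermarks. It allows substitutions that leave the key unchanged: a substitution budget $\rho<1$ multiplies the signal by exactly $1-\rho$, and no watermark survives $\rho>1$.
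\item \textbf{Heterogeneous text and adaptation.} Theorem~\ref{thm:profile} gives a guarantee for any model in terms of the probabilities of the surviving tokens. On i.i.d.\ symmetric instances where at least a quarter of the text is rewritten on average, and with no entropy constraint, the resulting text length is optimal among token-by-token watermarks up to a universal constant. A scan of both tails adapts at a logarithmic cost (Theorem~\ref{thm:adaptive}). These two results assume no in-place substitutions.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{\small Detection boundaries for $\beta_n\asymp1$. The first three rows concern tests based on pivots. The entries for blind edits are from \citet{bb2026} and \citet{li2024robust}.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Watermark & Blind edits & Selective edits\\
\midrule
\tg, fixed $m$ & $2p+2q=1$ & at best $2p+2q=1$\\
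\tg, $m\asymp n^s$ & $2p+2q-\min(s,q)=1$ & at best $2p+2q=1$\\
Gumbel-max & $2p+q=1$ & $2p+2q=1$\\
Veto & & $2p+q=1$\\
Any unbiased watermark & & at best $2p+q=1$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is already visible with two tokens.

\begin{example}\label{ex}
Let $P_t=(1-\Delta,\Delta)$ with $\Delta=n^{-2/3}$. By \citet{li2024robust}, Gumbel-max remains detectable after a blind editor has rewritten all but $n^{9/10}$ tokens. Now let the editor rewrite only the rare tokens, of which there are about $n^{1/3}$. The remaining pivots have density $y^{\Delta/(1-\Delta)}/(1-\Delta)$, whose $\chi^2$-divergence from the uniform law is of order $\Delta^2$. Since $n\Delta^2\to0$, the pivots no longer reveal the watermark.

Suppose instead that the likely token is emitted unless its own variable $U_w$ falls below $\Delta$. This rule is also unbiased. The pivot of a likely token is now uniform on $[\Delta,1]$, and its $\chi^2$-divergence is of order $\Delta$. Human text has about $n^{1/3}$ pivots below $\Delta$, whereas the edited text has none with probability tending to one. The evidence is the \emph{absence} of small pivots, and every surviving token contributes to it.
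\end{example}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. Logarithms are natural unless a base is shown. Mutual information is denoted by $\MI$, the binary entropy by $\mathbb H$, and the Bernoulli Kullback--Leibler divergence by $\kl$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The relations $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$. All proofs are in the appendix.

\section{Detection limits under selective edits}\label{sec:limits}
We define watermarks and editors in \S\ref{sec:prelim}. We then examine the existing schemes in \S\ref{sec:existing}, and bound all schemes at once in \S\ref{sec:all}.

\subsection{Preliminaries: watermarks, editors and detectors}\label{sec:prelim}
A language model $\sM$ is a law on $\cW^n$, with NTPs $P_t=\sM(\cdot\mid W_{<t})$. We write $x_t=P_t(W_t)$ for the probability of the emitted token. As in \citet{bb2026}, each scored position has its own independent key $\zeta_t$.

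\begin{definition}[Watermarks]\label{def:wm}
An \emph{unbiased watermark} consists of a key law $\mu$ on a standard Borel space and, for each model $\sM$, a joint law of $(\zeta_{1:n},W_{1:n})$ with marginals $\mu^{\otimes n}$ and $\sM$. It has \emph{budget} $\beta$ if $\MI(\zeta_{1:n};W_{1:n})\le\beta H(\sM)$ for each $\sM$.

A watermark is \emph{sequential} (token-by-token) with budget $\beta$ if each $W_t$ is drawn from a kernel $Q_t(\cdot\mid\zeta_t)$. The kernel may also depend on $P_t$ and $(\zeta_s,P_s,W_s)_{s<t}$, and for every value of these it satisfies
\begin{equation}\label{eq:seq}
\int Q_t(\cdot\mid\zeta)\,\mu(\mathrm d\zeta)=P_t,\qquad
\int\KL\bigl(Q_t(\cdot\mid\zeta)\,\|\,P_t\bigr)\,\mu(\mathrm d\zeta)\le\beta H(P_t).
\end{equation}
\end{definition}

By the chain rule, a sequential watermark with budget $\beta$ is an unbiased watermark with budget $\beta$. Both Gumbel-max and \tg\ are sequential. The choice $\beta=1$ imposes no constraint.

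\begin{assumption}[Key-oblivious editing]\label{ass:edit}
The editor sees $\sM$ and $W_{1:n}$, and may use independent randomness. It chooses new tokens $W'_{1:n}$ and disjoint sets $S,R\subseteq[n]$. The detector observes $(\zeta'_t,W'_t)_{t\le n}$, where
\begin{itemize}
\item a position $t\in S$ is \emph{kept}: $\zeta_t'=\zeta_t$ and $W_t'=W_t$;
\item a position $t\in R$ is \emph{substituted}: $\zeta_t'=\zeta_t$ and $W_t'\ne W_t$;
\item any other position is \emph{rewritten}: $\zeta_t'$ is a fresh independent draw from $\mu$.
\end{itemize}
We call $(S,R,W'_{1:n})$ the \emph{edit}.
\end{assumption}

These three kinds of position are those of \citet{ye2026}. When keys are hashed from the preceding tokens, a changed context gives a fresh key, while a new token after an intact context is scored with the old key. The mixture model has $R=\emptyset$ and chooses $S$ by independent coin flips. Here the edit may be any function of the text.

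A detector is a function $\phi$ of the observed pairs with values in $[0,1]$. It has \emph{level} $\alpha$ if $\E\phi\le\alpha$ whenever the text is independent of keys with law $\mu^{\otimes n}$. It may depend on the parameters of the following classes.

\begin{definition}[Alternative classes and minimax power]\label{def:class}
For $0<\Delta\le1/2$, let $\cM(\Delta)$ be the class of models with $\Delta(P_t)\ge\Delta$ at every prefix. Let $\cE(\varepsilon,\rho)$ be the class of editors whose edits always satisfy
\begin{equation}\label{eq:edit}
|S|\ge\varepsilon n,\qquad \sum_{t\in R}c_t\le\rho\,\varepsilon\Delta n,
\quad\text{where } c_t=\min\{1,\Delta(1/x_t-1)\}.
\end{equation}
Define
\[
\Pall(\alpha)=\sup\ \inf_{\sM\in\cM(\Delta),\ \sE\in\cE(\varepsilon,\rho)}\E_{\sM,\sE}\,\phi,
\]
where the supremum is over unbiased watermarks with budget $\beta$ and their level-$\alpha$ detectors. Define $\Pseq(\alpha)$ in the same way over sequential watermarks.
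\end{definition}

The case $\rho=0$ is the selective version of the mixture model. The weights $c_t$ make it cheap to substitute for a likely token. Replacing them by $1$ would not change Theorem~\ref{thm:main}, because our impossibility proofs use only $c_t\le1$.

One model and one family of editors will be least favourable. Fix two tokens $w_0\ne w_1$. Under the model $\sM_\Delta$, the tokens are independent, and each equals $w_1$ with probability $\Delta$ and $w_0$ otherwise. For $0\le b\le a\le1$, the editor $\sE_{a,b}$ treats the positions independently. It keeps each $w_0$ with probability $a$, and substitutes $w_0$ for each $w_1$ with probability $b$. It rewrites all other positions with the token $w_0$. The edited text is then deterministic, so all the information is in $\zeta'_{1:n}$.

\subsection{Gumbel-max and \tg\ under selective edits}\label{sec:existing}
The first half of Example~\ref{ex} extends to the whole \tg\ family.

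\begin{proposition}[Loss of the rare tokens]\label{prop:collapse}
Consider Gumbel-max, or \tg\ with any $B$, $m$, $\beta$ and partition law.
\begin{enumerate}
\item[(a)] Under $\sM_\Delta$ and $\sE_{a,0}$, every level-$\alpha$ test based on the pivots and the edited text has power at most $\alpha+2a\Delta\sqrt n$.
\item[(b)] For tests that use the whole key, the bound $\alpha+a\Delta\sqrt{nm}$ holds for \tg. For Gumbel-max, the bound $\alpha+a\sqrt{n(4\Delta^2+\Delta/V)}$ holds for some choice of the rare token at each position.
\item[(c)] Let $\varepsilon_n\asymp n^{-p}$ and $\Delta_n\asymp n^{-q}$ with $p,q>0$. If $p+q>1/2$, every test as in (a) has worst-case power at most $\alpha+o(1)$ over $\cM(\Delta_n)$ and $\cE(\varepsilon_n,0)$. If $p+q<1/2$, then for Gumbel-max a test based on $\sum_tY_t$ has both errors tending to zero, uniformly over these classes.
\end{enumerate}
\end{proposition}

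This answers our first question. The goodness-of-fit test of \citet{li2024robust} and the scan of \citet{bb2026} improve on sum tests by finding a few pivots very close to one. Those pivots belong to rare tokens. Once the editor removes them, neither a better pivot test nor a larger number of columns reaches beyond $p+q=1/2$.

\subsection{A bound for every unbiased watermark}\label{sec:all}
For $0<\Delta<1/2$, put
\[
\Delta^\sharp=\frac{(1-2\Delta)\,\mathbb H(\Delta)}{\log\{(1-\Delta)/\Delta\}},
\qquad\text{so that }\Delta^\sharp/\Delta\to1\text{ as }\Delta\to0.
\]

\begin{theorem}[Evidence that survives editing]\label{thm:converse}
Let $0<\Delta<1/2$ and $0\le b\le a<1$. Under $\sM_\Delta$ and $\sE_{a,b}$, every unbiased watermark with budget $\beta$ satisfies
\[
\KL\bigl(\mathrm{Law}(\zeta'_{1:n})\,\|\,\mu^{\otimes n}\bigr)\le K:=\frac{n\beta\Delta^\sharp(a-b)^2}{2(1-a)^2}.
\]
Hence every level-$\alpha$ detector has power at most $\min\bigl\{\alpha+\sqrt{K/2},\ (K+\log2)/\log(1/\alpha)\bigr\}$.
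\end{theorem}

\begin{remark}[Proof strategy]
A watermark with lookahead can spread its evidence over many positions, so the observed keys need not be independent. We apply the edit to one position at a time, in the manner of the converse of \citet{gelfand1980}. The essential step is Lemma~\ref{lem:step}. Whatever dependence the earlier steps have created, it shows that one more step adds only a term quadratic in $a-b$. Its constant is sharp as $a\to0$.
\end{remark}

\section{Optimality of the veto watermark and a sum test}\label{sec:veto}
We now construct a watermark that meets Theorem~\ref{thm:converse}.

\subsection{The watermark and its token-level signal}
The rule in Example~\ref{ex} is not enough, because it leaves no signal in the rare tokens, and an editor could keep only those. We therefore allow the likely token to be vetoed only in favour of a challenger whose own variable is much larger. The key at one position is $\zeta=(A,(U_w)_{w\in\cW})$. Its coordinates are independent, the $U_w$ are uniform, and the gate $A$ is Bernoulli$(\beta)$. The function $\tau-\frac23\tau^{3/2}$ increases from $0$ to $1/3$ on $[0,1]$, so the threshold in Algorithm~\ref{alg:veto} is well defined.

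\begin{algorithm}[ht]
\caption{The veto watermark at one position}\label{alg:veto}
\KwInput{NTP $P$ and key $(A,(U_w)_{w\in\cW})$.}
\KwOutput{A token with law $P$.}
Let $w^\star$ be a most likely token, and let $\delta=1-P_{w^\star}$\;
\lIf{$A=0$ or $\delta=0$}{\Return an independent draw from $P$}
\lIf{$\delta\ge1/3$}{\Return $\arg\max_{w:P_w>0}U_w^{1/P_w}$}
Let $\tau\in(0,1)$ solve $\tau-\frac23\tau^{3/2}=\delta$\;
Independently of the key, draw a challenger $v\ne w^\star$ with probability $P_v/\delta$\;
\leIf{$U_{w^\star}<\min\{\tau,U_v^2\}$}{\Return $v$}{\Return $w^\star$}
\end{algorithm}

The sampler makes one model call and uses none of $n$, $\Delta$, $\varepsilon$ and $\rho$. In Section~\ref{sec:profile} we also use the \emph{mixed veto} watermark. When $A=1$, it tosses an independent fair coin to choose between Algorithm~\ref{alg:veto} and Gumbel-max. When $A=0$, it samples from $P$.

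For $0<x\le1$, let
\begin{equation}\label{eq:dx}
d_x(y)=\min\{y,(1-y)(1-x)/x\},\qquad 0\le y\le1.
\end{equation}
Then $y-d_x(y)$ is the distribution function of $\Unif[1-x,1]$. This is the stochastically largest law that a uniform variable can have after conditioning on an event of probability $x$.

\begin{proposition}[Every token carries signal]\label{prop:token}
Both watermarks are sequential with budget $\beta$. Given the text and the edit, the observed keys are independent, and their gates are Bernoulli$(\beta)$. For $P_w>0$, let $F_w(y)=\Pp(U_w\le y\mid W=w,A=1)$.
\begin{enumerate}
\item[(a)] For the veto watermark, $F_w(y)\le y^{3/2}$ for all $y\le\Delta(P)$.
\item[(b)] For the mixed veto watermark, $F_w(y)\le y-d_{P_w}(y)/8$ for all $y\in[0,1]$.
\end{enumerate}
\end{proposition}

These bounds hold for each token separately, so they are unaffected by the editor's choice of tokens. Part (a) says that no token is likely to have a very small pivot. Part (b) says that each token carries at least one eighth of the largest shift that its probability permits.

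\subsection{Minimax optimality of counting}
Let $A'_t$ be the gate in $\zeta'_t$, and let $Y_t$ be the coordinate of $\zeta'_t$ at the token $W'_t$. Define
\[
N=\sum_{t=1}^n\ind\{A'_t=1,\ Y_t\le\Delta\}.
\]
Under the null, $N\sim\Bin(n,\beta\Delta)$. The \emph{count test} rejects for small values of $N$, with randomization at the critical value so that its level is exactly $\alpha$.

\begin{theorem}[Finite-sample power]\label{thm:count}
Use the veto watermark on a model in $\cM(\Delta)$. Put $\lambda=n\beta\Delta$ and $\gamma=\varepsilon(1-\rho-\sqrt\Delta)$, and suppose $\gamma\sqrt\lambda>\sqrt{2\log(1/\alpha)}$. Conditionally on any text and any edit satisfying \eqref{eq:edit}, the count test has type II error at most
\[
\bigl(\gamma\sqrt\lambda-\sqrt{2\log(1/\alpha)}\bigr)^{-2}.
\]
\end{theorem}

In the sparse regime this guarantee matches Theorem~\ref{thm:converse}, which gives our main result.

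\begin{theorem}[Exact minimax limit]\label{thm:main}
Grant Assumption~\ref{ass:edit}. Fix $\rho\ge0$, let $\varepsilon_n\to0$ and $\Delta_n\to0$, and let $\beta_n\in(0,1]$ and $V_n\ge2$ be arbitrary. Put
\[
I_n=(1-\rho)_+^2\,n\beta_n\Delta_n\varepsilon_n^2.
\]
\begin{enumerate}
\item[(a)] \textup{(Sequential watermarks.)} If $\liminf_nI_n>0$, then for every fixed $\alpha\in(0,1)$,
\[
\Pseq(\alpha)=\Phi\bigl(\sqrt{I_n}-z_\alpha\bigr)+o(1).
\]
The veto watermark with the count test attains this value.
\item[(b)] \textup{(All watermarks.)} Let $\alpha_n\to0$ and $I_n/\{2\log(1/\alpha_n)\}\to c\in(0,\infty]$. If $c>1$, the worst-case power of the veto watermark with the count test tends to one. If $c<1$, then $\limsup_n\Pall(\alpha_n)\le c$.
\item[(c)] \textup{(Impossibility.)} If $\rho>1$, or if $n\beta_n\Delta_n\varepsilon_n^2\to0$, then $\Pall(\alpha)\to\alpha$ and $\Pseq(\alpha)\to\alpha$ for every fixed $\alpha\in(0,1)$.
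\end{enumerate}
The upper bounds on power hold even if the watermark and the detector are designed with knowledge of the model and the editor.
\end{theorem}

\begin{corollary}[Phase diagram]\label{cor:phase}
Let $\rho<1$, $\varepsilon_n\asymp n^{-p}$, $\Delta_n\asymp n^{-q}$ and $\beta_n\asymp n^{-r}$, with $p,q>0$ and $r\ge0$. There is an unbiased watermark with budget $\beta_n$, and a detector whose type I and worst-case type II errors both vanish, if and only if $2p+q+r<1$. In that case the veto watermark with the count test does so.
\end{corollary}

This answers our second question. For $\rho<1$, small $\alpha$ and power near one, the required text length is, to first order,
\[
n=\frac{2\log(1/\alpha)}{\beta\Delta\varepsilon^2(1-\rho)^2}.
\]
In particular, retaining a fraction $1-\beta$ of the entropy lengthens the required text by exactly the factor $1/\beta$. Lookahead does not shorten it. At $r=0$, the veto watermark achieves against every editor in the class the boundary that Gumbel-max achieves against a blind one.

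\begin{remark}[The bound in part (b) is tight]
Suppose $\beta_n\to0$ and $0<c'<c<1$. With probability $c'$, use the veto watermark with budget $\beta_n/c'$ on the whole text, and otherwise ignore the key. By convexity of mutual information in the sampling kernel, this watermark has budget $\beta_n$. By part (b), its power is at least $c'-o(1)$. Hence $\Pall(\alpha_n)\to c$.
\end{remark}

\section{Heterogeneous text and an adaptive test}\label{sec:profile}
Real text mixes nearly deterministic positions with very uncertain ones. We now drop the condition $\Delta(P_t)\ge\Delta$ and turn to our third question. Throughout this section $R=\emptyset$, as in the mixture model.

\subsection{An instance-dependent result}
Define the \emph{profile} of an edit as $\widehat\nu=n^{-1}\sum_{t\in S}\delta_{x_t}$, where $\delta_x$ is a unit mass at $x$. For a measure $\nu$ on $(0,1]$ with total mass $|\nu|\le1$, let
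\[
D_\nu(y)=\int d_x(y)\,\nu(\mathrm dx),\qquad
g_\nu(y)=1-|\nu|+\int\frac{\ind\{y\ge1-x\}}{x}\,\nu(\mathrm dx),\qquad
\hel(\nu)=1-\int_0^1\!\sqrt{g_\nu}.
\]
The density $g_\nu$ is nondecreasing and has distribution function $y-D_\nu(y)$. It is the pivot density that would result if every surviving token carried its largest possible shift. For example, $\hel(\varepsilon\delta_{1-\Delta})\asymp\varepsilon^2\Delta$ for $\Delta\le1/2$, and $\hel(\varepsilon\delta_x)\asymp\min\{\varepsilon,\varepsilon^2/x\}$ for $x\le1/2$. Since $d_x$ is nonincreasing in $x$, an editor minimizes $D_{\widehat\nu}$ for given $|S|$ by keeping the most likely tokens.

Following \citet{lattimore2026}, we express the detector's ignorance of the model through a symmetry assumption.

\begin{assumption}[Symmetric instance]\label{ass:sym}
The NTPs are drawn i.i.d., independently of the keys, from a law $\xi$ that is invariant under permutations of $\cW$. For a measurable $k:(0,1]\to[0,1]$, the editor keeps position $t$ with probability $k(x_t)$, independently across positions. It rewrites the other positions with independent uniform tokens. The watermark and the detector may depend on $\xi$ and $k$, and errors are averaged over the NTPs. We put $\nu(\mathrm dx)=k(x)\,\Pp(x_1\in\mathrm dx)$.
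\end{assumption}

\begin{theorem}[Instance optimality]\label{thm:profile}
\leavevmode
\begin{enumerate}
\item[(a)] Use the mixed veto watermark with budget $\beta$, and reject when $\sum_tA'_t\log g_{\nu/8}(Y_t)>0$. The type I error is at most $\exp\{-n\beta\,\hel(\nu)/256\}$. For any model, the same bound holds for the type II error, conditionally on any text and edit with $R=\emptyset$ and $D_{\widehat\nu}\ge D_\nu$. It also holds for the type II error under Assumption~\ref{ass:sym}.
\item[(b)] Under Assumption~\ref{ass:sym}, for every sequential watermark and every detector, the sum of the level and the type II error is at least $\frac12\{1-\hel(\nu)\}^{2n}$.
\item[(c)] Under Assumption~\ref{ass:sym}, suppose $|\nu|\le3/4$, $\hel(\nu)>0$ and $0<\eta\le1/4$. Up to universal constants, the least $n$ at which some sequential watermark has total error at most $\eta$ is $\log(1/\eta)/\hel(\nu)$. The mixed veto watermark with $\beta=1$ attains this order.
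\end{enumerate}
\end{theorem}

Thus a single sampler, which knows neither $\xi$ nor the editor, is within a constant factor of every sequential watermark tailored to both. The constant does not depend on the vocabulary. The detector is again a sum test, but its score depends on $\nu$.

\subsection{A binomial scan of both tails}
\citet{bb2026} obtain adaptivity by scanning dyadic levels near $y=1$. We add the levels near $y=0$, where the veto leaves its evidence. Let $n\ge2$ and $L=\lceil\log_2n\rceil$. For $s\in\{2^{-1},\dots,2^{-L}\}$, put
\[
N^-(s)=\sum_t\ind\{A_t'=1,\ Y_t\le s\},\qquad N^+(s)=\sum_t\ind\{A_t'=1,\ Y_t>1-s\}.
\]
Each count has law $\Bin(n,\beta s)$ under the null. The scan computes the lower-tail $p$-value of each $N^-(s)$ and the upper-tail $p$-value of each $N^+(s)$. It rejects if one of them is at most $\alpha/(2L)$.

\begin{theorem}[Adaptive detection]\label{thm:adaptive}
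The scan has level $\alpha$. There is a universal constant $C$ with the following property. For the mixed veto watermark, conditionally on any text and any edit with $R=\emptyset$, the type II error is at most $\alpha$ in each of these cases:
\begin{enumerate}
\item[(a)] the model is arbitrary, and $n\beta\,\hel(\widehat\nu)\ge CL\log(2L/\alpha)$;
\item[(b)] the model is in $\cM(\Delta)$, $|S|\ge\varepsilon n$, and $n\beta\Delta\varepsilon^2\ge C\log(2L/\alpha)$.
\end{enumerate}
\end{theorem}

The scan uses no information about the model or the editor. By (b), it attains the whole region of Corollary~\ref{cor:phase} when $\rho=0$, at the cost of a factor $\log\log n$.

\begin{remark}[Keys hashed from contexts]
Suppose the keys are indexed by context windows, and are independent for distinct windows. Suppose also that the generator watermarks, and the detector scores, only the first occurrence of each window. The joint density of keys and text then factorizes over windows, so the conditional independence in Proposition~\ref{prop:token} still holds. After any key-oblivious change of the text, including insertions, deletions and reordering, each scored position is of one of the three kinds in Assumption~\ref{ass:edit}. The conditional guarantees of Theorems~\ref{thm:count}, \ref{thm:profile}(a) and~\ref{thm:adaptive} therefore apply, with $n$ the number of scored positions.
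\end{remark}

\section{Discussion}
Under blind editing, a watermark may concentrate its evidence in a few tokens. Under selective editing, it is judged by the tokens that carry the least. This difference costs Gumbel-max a polynomial factor (Proposition~\ref{prop:collapse}). The veto watermark avoids that cost, and in the sparse regime no unbiased watermark improves on the text length it needs, even in the leading constant (Theorem~\ref{thm:main}).

The results have several limits. Our impossibility theorems let the editor refresh keys one position at a time, as the mixture model does. With hashed keys, one edit affects several neighbouring positions, and we do not determine the exact constant there. The ratio $\Delta^\sharp/\Delta$ tends to one only at the rate $1/\log(1/\Delta)$. Theorem~\ref{thm:profile} does not identify the best use of a budget $\beta<1$ on heterogeneous text. Finally, we do not treat editors who learn about the key from repeated queries, and we report no experiments.

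\section*{AI usage statement}
The results, proofs and text of this paper were produced by Claude, an AI model.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}
Appendix~\ref{app:lit} reviews the closest work. The remaining sections prove the results in the order in which they were stated.

\section{Related Literature}\label{app:lit}
On the design side, red lists are due to \citet{kirchenbauer2023}. Unbiased ways of moving mass away from disfavoured tokens appear in \citet{wu2024} and \citet{xie2025}, and keyed contests between candidates appear in \citet{dathathri2024}. \citet{tsur2025} optimize the expected score gap for low-entropy NTPs. The entropy budget is that of \citet{textgrain2026}. The veto rule draws on these ideas. What it adds is a nearly empty interval of pivots, of length $\Delta(P)$, conditionally on \emph{each} possible output.

On the detection side, the pivot framework and the least favourable role of two-point NTPs come from \citet{li2025framework}. \citet{li2024robust}, \citet{blanchet2026} and \citet{bb2026} derive detection boundaries for specific watermarks under mixture models. The closest edit model is that of \citet{ye2026}, who shows that in-place substitutions subtract Gumbel-max signal. The condition under which that paper's power envelope is informative corresponds to $\rho\le1/(1-\Delta)$ for unweighted substitutions, but its analysis excludes token-dependent editors. Among limits that hold for all watermarks, \citet{huang2023} characterize optimal tests through couplings of texts and rejection regions. \citet{lattimore2026} shows that Gumbel-max is optimal up to logarithmic factors among sequential watermarks, for unedited text with i.i.d.\ symmetric NTPs. We are not aware of an earlier minimax detection boundary, over all unbiased watermarks, against token-dependent editors.

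The chain-rule argument behind Theorem~\ref{thm:converse} follows \citet{gelfand1980}; \citet{guo2026} study multi-bit watermarking with noncausal knowledge of the NTPs. Theorem~\ref{thm:profile} uses the classical Hellinger affinity bounds for testing. The scan belongs to the family of \citet{berk1979} and \citet{donoho2004}.

\section{Proofs for Section~\ref{sec:limits}}
The editors $\sE_{a,b}$ satisfy \eqref{eq:edit} only with high probability. The next lemma shows that this suffices.

\begin{lemma}\label{lem:adm}
Let $\varepsilon,\Delta\to0$ as $n\to\infty$, and fix $\rho\ge0$. Choose $(a,b)$ in one of two ways:
\begin{enumerate}
\item[(i)] $a=\max\{2\varepsilon,n^{-2/3}\}$ and $b=0$;
\item[(ii)] if $n\varepsilon\Delta\to\infty$, put $\eta=(n\varepsilon\Delta)^{-1/3}$, $a=(1+\eta)\varepsilon/(1-\Delta)$ and $b=\min\{a,(1-\eta)\rho\varepsilon\}$.
\end{enumerate}
Then, under $\sM_\Delta$, some editor in $\cE(\varepsilon,\rho)$ agrees with $\sE_{a,b}$ with probability $1-o(1)$, uniformly over unbiased watermarks.
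\end{lemma}
\begin{proof}
By unbiasedness, $|S|\sim\Bin(n,a(1-\Delta))$ and $|R|\sim\Bin(n,b\Delta)$ under every watermark. In case (i), $R=\emptyset$, $\E|S|\to\infty$, and $\E|S|\ge3\varepsilon n/2$ for large $n$. In case (ii), $\E|S|=(1+\eta)\varepsilon n$, $\E|R|\le(1-\eta)\rho\varepsilon\Delta n$, and $\eta^2n\varepsilon\Delta\to\infty$. In both cases Chebyshev's inequality gives $|S|\ge\varepsilon n$ and $|R|\le\rho\varepsilon\Delta n$ with probability $1-o(1)$. The required editor simulates $\sE_{a,b}$, and keeps the whole text if either inequality fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
(a) At one position, let $Y^0$ be the pivot that the key assigns to $w_0$, which is uniform. Let $\bar q(y)=\Pp(W=w_1\mid Y^0=y)$, so that $\int\bar q=\Delta$. The observed pivots are i.i.d.\ with density
\[
a\{1-\bar q(y)\}+1-a(1-\Delta)=1-a\{\bar q(y)-\Delta\}.
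\]
We will show that $\|\bar q\|_2^2\le8\Delta^2$. Since $\KL\le\chi^2$, the joint law of the pivots then has divergence at most $8na^2\Delta^2$ from the null, and Pinsker's inequality gives (a).

Let $Z_0,Z_1$ be independent standard Gumbel variables. Let $\psi$ be nondecreasing with values in $[0,1]$, and suppose $\E\psi(Z_1-Z_0)=\Delta$. We claim that
\begin{equation}\label{eq:psi}
\bigl\|\E[\psi(Z_1-Z_0)\mid Z_0]\bigr\|_2\le2\sqrt2\,\Delta.
\end{equation}
The variables $E_i=e^{-Z_i}$ are standard exponential. If $\Pp(Z_1-Z_0>z)=s$, then $e^{-z}=s/(1-s)$, and
\[
\Pp(Z_1-Z_0>z\mid Z_0)=1-\exp\{-E_0s/(1-s)\}.
\]
This is at most $2sE_0$ for $s\le1/2$, and at most $1\le2s$ otherwise. Its $L^2$ norm is therefore at most $2\sqrt2s$. Now write $\psi=\int_0^1\ind\{\psi>u\}\dd u$. Each level set is an upper half-line, possibly empty or the whole line, and their probabilities integrate to $\Delta$. Minkowski's inequality gives \eqref{eq:psi}.

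For Gumbel-max, apply \eqref{eq:psi} with $\psi(z)=\ind\{z>\log((1-\Delta)/\Delta)\}$. For \tg, condition on the partition. If $w_0$ and $w_1$ share a block, then $\bar q\equiv\Delta$. Otherwise label their rows $0$ and $1$, and put $q_j=m\pi(1,j)$ and $G_j=Z_{1j}-Z_{0j}$. Problem \eqref{eq:ot} maximizes $\sum_jq_jG_j$ over a compact convex set that does not depend on the table. The maximizer $q(G)$ is unique for almost every $G$, because the support function of this set is differentiable almost everywhere. Optimality gives $\langle q(G)-q(G'),G-G'\rangle\ge0$, so $q_j$ is nondecreasing in $G_j$. Averaging over $J$ and the other columns shows that $\Pp(W=w_1\mid Z_{0J},Z_{1J})$ is a nondecreasing function of $Z_{1J}-Z_{0J}$ with mean $\Delta$. Thus \eqref{eq:psi} applies. Averaging over the partition preserves the bound.

(b) With $q(\zeta)=\Pp(W\ne w_0\mid\zeta)$, the observed keys are i.i.d.\ with density $1-a(q-\Delta)$ with respect to $\mu$. As in (a), the power is at most $\alpha+a\sqrt{n\E q^2/2}$. For \tg, $q\le m\Delta$, so $\E q^2\le m\Delta^2$. For Gumbel-max, draw the rare token at each position independently and uniformly from $\cW\setminus\{w_0\}$. Then $q$ is an average of $V-1$ indicators, which are i.i.d.\ with mean $\bar q(U_{w_0})$ given $U_{w_0}$. Hence
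\[
\E q^2\le8\Delta^2+\Delta/(V-1)\le8\Delta^2+2\Delta/V.
\]
Some realization of the rare tokens has power at most the average.

(c) For $p+q>1/2$, combine (a) with Lemma~\ref{lem:adm}(i). For the other direction, under Gumbel-max the joint density of $U_w=y$ and $W=w$ is $\prod_{v\ne w}y^{P_v/P_w}=y^{1/P_w-1}$. Therefore
\begin{equation}\label{eq:gumbel}
\Pp(U_w\le y\mid W=w)=y^{1/P_w}.
\end{equation}
Given the text and the edit, the pivots are independent, by the factorization in the proof of Proposition~\ref{prop:token}. A kept pivot has mean $1/(1+x_t)\ge1/2+\Delta/4$, and a rewritten one has mean $1/2$. By Hoeffding's inequality, rejecting when $\sum_tY_t>n/2+n\varepsilon\Delta/8$ gives both errors at most $\exp(-n\varepsilon^2\Delta^2/32)$.
\end{proof}

For Theorem~\ref{thm:converse} we use the following refinement of Pinsker's inequality \citep{ordentlich2005}. For $0<\Delta<1/2$ and $0\le q\le1$,
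\begin{equation}\label{eq:ow}
(q-\Delta)^2\le\frac{1-2\Delta}{\log\{(1-\Delta)/\Delta\}}\kl(q,\Delta)=\frac{\Delta^\sharp}{\mathbb H(\Delta)}\kl(q,\Delta).
\end{equation}
In the next lemma all integrals are with respect to a probability measure $\mu$, and $\Ent(f)=\int f\log f$.

\begin{lemma}[One editing step]\label{lem:step}
Let $0\le a<1$, and let $f$ be a probability density with $\Ent(f)<\infty$. Let $k$ be a measurable function with values in $[0,a]$, and let $\bar k\in[0,a]$ be a constant. Then the density $\tilde f=fk+1-\int fk$ satisfies
\[
\Ent(\tilde f)\le\Ent(f)+\frac1{2(1-a)^2}\int f\,(k-\bar k)^2.
\]
\end{lemma}
\begin{proof}
Since $\tilde f\ge1-a$, the number $M=\int\log\tilde f$ is finite, and $M\le0$ by Jensen's inequality. Put $z=\log\tilde f-M$. Then $z\ge\log(1-a)$, $\int z=0$ and $\int e^z=e^{-M}$. Moreover,
\begin{equation}\label{eq:ent}
\Ent(\tilde f)=M+\int\tilde fz=M+\int fkz.
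\end{equation}
Let $\kappa=(1-a)^2$, and define pointwise
\[
\chi=\max_{0\le s\le a}\Bigl\{sz-\frac{(s-\bar k)^2}{2\kappa}\Bigr\}.
\]
By definition, $kz\le\chi+(k-\bar k)^2/(2\kappa)$. Also
\[
\bar kz\le\chi\le\min\{az_+,\ \bar kz+\kappa z^2/2\},
\]
so $\chi=\theta z$ for some $\theta\in[0,a]$ at each point.

Let $\omega(u)=e^u-1-u$. This function is convex and nonnegative with $\omega(0)=0$, so $\omega(\chi)\le a\,\omega(z)$. Since $\omega''\ge1-a$ on $[\log(1-a),\infty)$, we also have $\kappa z^2/2\le(1-a)\,\omega(z)$. Hence
\[
e^\chi=1+\chi+\omega(\chi)\le1+\bar kz+\omega(z).
\]
Integrating gives $\int e^\chi\le\int e^z=e^{-M}$. The Gibbs variational inequality now yields
\[
\int f\chi\le\Ent(f)+\log\int e^\chi\le\Ent(f)-M.
\]
Substituting this and the bound on $kz$ into \eqref{eq:ent} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $X_t=\ind\{W_t=w_1\}$. The $X_t$ are i.i.d.\ Bernoulli$(\Delta)$, and $\MI(\zeta_{1:n};X_{1:n})\le n\beta\,\mathbb H(\Delta)$. Given $(\zeta_{1:n},X_{1:n})$, the $\zeta'_t$ are independent. Each equals $\zeta_t$ with probability $a-(a-b)X_t$, and is otherwise a fresh draw from $\mu$. Define
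\[
K_t=\KL\bigl(\mathrm{Law}(\zeta'_{\le t},\zeta_{>t})\,\|\,\mu^{\otimes n}\bigr),\qquad
T_t=(\zeta'_{<t},\zeta_{>t}),\qquad q_t=\Pp(X_t=1\mid T_t,\zeta_t).
\]
Then $K_0=0$, and we must bound $K_n$.

Suppose $K_{t-1}<\infty$. Given $T_t$, the key $\zeta_t$ has a density $f$ with $\Ent(f)<\infty$ almost surely. Given $T_t$, the key $\zeta'_t$ then has the density $\tilde f$ of Lemma~\ref{lem:step}, with $k=a-(a-b)q_t$. Write $K'=\KL(\mathrm{Law}(T_t)\,\|\,\mu^{\otimes(n-1)})$. The chain rule gives $K_{t-1}=K'+\E\Ent(f)$ and $K_t=K'+\E\Ent(\tilde f)$. Applying Lemma~\ref{lem:step} with $\bar k=a-(a-b)\Delta$, we get
\begin{equation}\label{eq:tele}
K_t\le K_{t-1}+\frac{(a-b)^2}{2(1-a)^2}\,\E(q_t-\Delta)^2.
\end{equation}
By induction, \eqref{eq:tele} holds for every $t$.

The keys $\zeta'_{<t}$ are generated from $(\zeta_{<t},X_{<t})$ and independent randomness. Data processing and the independence of the $X_t$ therefore give
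\[
\E\kl(q_t,\Delta)=\MI(X_t;T_t,\zeta_t)\le\MI(X_t;\zeta_{1:n},X_{<t})=\MI(X_t;\zeta_{1:n}\mid X_{<t}).
\]
The right-hand sides sum to $\MI(X_{1:n};\zeta_{1:n})\le n\beta\,\mathbb H(\Delta)$. By \eqref{eq:ow}, $\sum_t\E(q_t-\Delta)^2\le n\beta\Delta^\sharp$. Summing \eqref{eq:tele} gives $K_n\le K$.

The edited text is deterministic. A level-$\alpha$ detector thus rejects it with probability at most $\alpha$ when the keys have law $\mu^{\otimes n}$. If its power $\varpi$ exceeds $\alpha$, data processing gives $\kl(\varpi,\alpha)\le K$. The two bounds follow from $\kl(\varpi,\alpha)\ge2(\varpi-\alpha)^2$ and $\kl(\varpi,\alpha)\ge\varpi\log(1/\alpha)-\log2$. If $\varpi\le\alpha$, they hold because $\alpha\log(1/\alpha)\le\log2$.
\end{proof}

\section{Proofs for Section~\ref{sec:veto}}

\begin{proof}[Proof of Proposition~\ref{prop:token}]
Suppose $0<\delta<1/3$. Whichever challenger is drawn, it is emitted with probability $\int_0^\tau(1-\sqrt u)\dd u=\delta$. Hence every branch of both watermarks emits a token with law $P$. The gate and the fair coin are therefore independent of $W$, and
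\[
\MI(\zeta;W)=\beta\,\MI(U;W\mid A=1)\le\beta H(P).
\]
This proves \eqref{eq:seq}.

The joint density of the keys and the text is $\prod_tQ(w_t\mid\zeta_t,P_t)$, where $P_t$ is a function of $w_{<t}$. Given the text, the keys are thus independent, and $\zeta_t$ has density $Q(w_t\mid\cdot,P_t)/x_t$. The edit is conditionally independent of the keys given the text, and fresh keys are independent of everything else. This proves the statement about the observed keys.

For $0<\delta<1/3$ we have $\tau\ge\delta$, and Algorithm~\ref{alg:veto} gives
\begin{equation}\label{eq:cdf}
F_{w^\star}(y)=\begin{cases}\dfrac{2y^{3/2}}{3(1-\delta)},&y\le\tau,\\[8pt]\dfrac{y-\delta}{1-\delta},&y\ge\tau,\end{cases}
\qquad F_v(y)=\frac1\delta\int_0^y\min\{\tau,u^2\}\dd u\quad(v\ne w^\star).
\end{equation}

(a) For $y\le\delta<1/3$, \eqref{eq:cdf} gives $F_{w^\star}(y)\le y^{3/2}$ and $F_v(y)\le y^3/(3\delta)\le y^{3/2}$. If $\delta\ge1/3$, every $P_w\le2/3$, and \eqref{eq:gumbel} applies. The case $\delta=0$ is trivial.

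(b) The laws in \eqref{eq:gumbel} and \eqref{eq:cdf} have nondecreasing densities, so their distribution functions are at most $y$. It suffices to show that one side of the fair coin satisfies $y-F_w(y)\ge d_x(y)/4$, where $x=P_w$. The case $x=1$ is trivial.

Suppose $x\le2/3$, and use the Gumbel-max side. Put $\theta=(1-x)/x\ge1/2$ and $u=\theta(1-y)$. Then $y^\theta\le e^{-u}\le1/(1+u)$, and $1+u=y+u/\theta+u\le4\max\{y,u\}$. Hence
\[
y-y^{1/x}=y(1-y^\theta)\ge\frac{yu}{1+u}\ge\frac{\min\{y,u\}}4=\frac{d_x(y)}4.
\]
Suppose $2/3<x<1$, and use the veto side. Here $w=w^\star$ and $\delta=1-x$. For $y\ge\tau$, \eqref{eq:cdf} gives $y-F_w(y)=(1-y)(1-x)/x\ge d_x(y)$. For $y\le\tau$, using $\max\{y,(1-y)/2\}\ge1/3$,
\[
y-F_w(y)\ge y(1-\sqrt y)\ge y\,\frac{1-y}2\ge\frac13\min\Bigl\{y,\frac{1-y}2\Bigr\}\ge\frac{d_x(y)}3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Condition on the text and the edit. By Proposition~\ref{prop:token}, $N$ is a sum of independent Bernoulli variables; let $\theta_t$ be their means. A kept position has $\theta_t\le\beta\Delta^{3/2}$, and a rewritten one has $\theta_t=\beta\Delta$. Conditioning on an event of probability $x_t$ multiplies probabilities by at most $1/x_t$, so a substituted position has
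\[
\theta_t\le\beta\min\{1,\Delta/x_t\}\le\beta(\Delta+c_t).
\]
By \eqref{eq:edit},
\begin{equation}\label{eq:mean}
\sum_t\theta_t\le\lambda-|S|\beta\Delta(1-\sqrt\Delta)+\beta\sum_{t\in R}c_t\le\lambda(1-\gamma).
\end{equation}
Under the null, the Chernoff bound gives $\Pp(N\le\lambda-u)\le e^{-u^2/(2\lambda)}$. The test therefore rejects whenever $N\le\lambda-\sqrt{2\lambda\log(1/\alpha)}$. Under the alternative, $N$ has variance at most $\lambda$. The claim follows from \eqref{eq:mean} and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We omit the index $n$ from the parameters. In (a) and (b) we have $\rho<1$ and $\liminf I_n>0$. It follows that $\lambda\to\infty$, $n\varepsilon\Delta\to\infty$ and $\gamma^2\lambda=(1+o(1))I_n$. The pair $(a,b)$ of Lemma~\ref{lem:adm}(ii) satisfies
\begin{equation}\label{eq:ab}
a\to0,\qquad n\beta\Delta^\sharp(a-b)^2=(1+o(1))I_n.
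\end{equation}

\emph{Part (a): attainment.} Condition on the text and the edit, and set $c_t=0$ for $t\notin R$. Raising the means $\theta_t$ can only lower the power. By \eqref{eq:mean}, we may thus assume $\sum_t\theta_t=\lambda(1-\gamma)$, while keeping $\theta_t\le\beta\min\{1,\Delta+c_t\}$. Then
\[
\sum_t\theta_t^2\le\Delta\sum_t\theta_t+\beta\sum_tc_t\le(\Delta+\rho\varepsilon)\lambda,
\]
so $N$ has variance $(1+o(1))\lambda$. By the central limit theorem under the null, the critical value is $\lambda-(z_\alpha+o(1))\sqrt\lambda$. The Berry--Esseen theorem now gives power at least $\Phi(\gamma\sqrt\lambda-z_\alpha)-o(1)$, uniformly over models, texts and edits.

\emph{Part (a): converse.} By passing to subsequences, we may assume $I_n\to I\in(0,\infty)$, since there is nothing to prove if $I_n\to\infty$. Take any sequential watermarks, and use $\sM_\Delta$ and $\sE_{a,b}$ with $(a,b)$ as above. Condition on everything generated before time $t$, including the editor's draws. Let $q_t(\zeta)=Q_t(w_1\mid\zeta)$. By \eqref{eq:seq} and \eqref{eq:ow},
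\[
\int q_t\dd\mu=\Delta,\qquad\int(q_t-\Delta)^2\dd\mu\le\beta\Delta^\sharp.
\]
The conditional density of $\zeta'_t$ is
\[
a(1-q_t)+bq_t+1-a(1-\Delta)-b\Delta=1-(a-b)(q_t-\Delta).
\]
The density $\ell_t$ of $\zeta'_t$ given only $\zeta'_{<t}$ is an average of these densities. By Jensen's inequality,
\[
|\ell_t-1|\le a,\qquad v_t:=\int(\ell_t-1)^2\dd\mu\le v:=(a-b)^2\beta\Delta^\sharp.
\]
Since $a<1$, the laws of $\zeta'_{1:n}$ under the two hypotheses are equivalent, so these bounds also hold almost surely under the null.

To make the conditional variance exactly $v$, give the detector extra signs $\sigma_t\in\{\pm1\}$, independent given $\zeta'_{1:n}$. Let them have mean zero under the null, and mean $\kappa_t=\{(v-v_t)/(1+v_t)\}^{1/2}$ under the alternative. The detector may ignore the signs, so it suffices to bound the power in this larger experiment. Its likelihood ratio is
\[
\Lambda=\prod_t(1+e_t),\qquad e_t=\ell_t(\zeta_t')(1+\kappa_t\sigma_t)-1.
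\]
Under the null, the $e_t$ are martingale differences with conditional variance $(1+v_t)(1+\kappa_t^2)-1=v$. They satisfy $|e_t|\le a+2\sqrt v\to0$, and $nv\to I$ by \eqref{eq:ab}. The martingale central limit theorem \citep[Corollary~3.1]{hall1980} gives $\sum_te_t\Rightarrow\mathcal N(0,I)$. The sum $\sum_te_t^2$ has mean $nv$ and variance at most $nv(a+2\sqrt v)^2$, so it tends to $I$ in probability. A Taylor expansion gives $\log\Lambda\Rightarrow\mathcal N(-I/2,I)$ under the null.

Write $\E_0$ and $\E_1$ for expectation under the two hypotheses. For any level-$\alpha$ test $\phi$ and any $u>0$,
\[
\E_1\phi\le u\alpha+\E_0(\Lambda-u)_+=u\alpha+1-\E_0\min\{\Lambda,u\}.
\]
For $u=\exp(z_\alpha\sqrt I-I/2)$, the last expectation tends to $\Phi(z_\alpha-\sqrt I)+u\alpha$. Hence $\limsup\E_1\phi\le\Phi(\sqrt I-z_\alpha)$. Lemma~\ref{lem:adm} transfers this bound to an editor in $\cE(\varepsilon,\rho)$.

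\emph{Part (b).} If $c>1$, then $\gamma\sqrt\lambda-\sqrt{2\log(1/\alpha_n)}\to\infty$, and Theorem~\ref{thm:count} applies. In the other direction, Theorem~\ref{thm:converse}, Lemma~\ref{lem:adm}(ii) and \eqref{eq:ab} give
\[
\Pall(\alpha_n)\le\frac{(1+o(1))I_n/2+\log2}{\log(1/\alpha_n)}+o(1)\to c.
\]

\emph{Part (c).} The constant test shows that $\alpha\le\Pseq(\alpha)\le\Pall(\alpha)$. If $n\beta\Delta\varepsilon^2\to0$, use Lemma~\ref{lem:adm}(i). In Theorem~\ref{thm:converse} we then have
\begin{equation}\label{eq:K}
K\lesssim n\beta\Delta\varepsilon^2+n^{-1/3},
\end{equation}
which tends to zero. Now let $\rho>1$. Along any subsequence on which $n\varepsilon\Delta$ is bounded, the previous case applies. If $n\varepsilon\Delta\to\infty$, then Lemma~\ref{lem:adm}(ii) gives $b=a$ for large $n$, so $K=0$.

Each upper bound used one model and one editor, chosen without reference to the watermark or the detector. This proves the last assertion.
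\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
If $2p+q+r<1$, apply Theorem~\ref{thm:main}(b) with $\alpha_n=1/n$. Otherwise use Lemma~\ref{lem:adm}(i). By \eqref{eq:K}, $K$ is bounded, so Theorem~\ref{thm:converse} gives $\Pall(\alpha_n)\to0$ whenever $\alpha_n\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:profile}}
Use the mixed veto watermark, and condition on a text and an edit with $R=\emptyset$. By Proposition~\ref{prop:token}, the pairs $(A_t',Y_t)$ are independent, each $A_t'$ is Bernoulli$(\beta)$, and
\begin{equation}\label{eq:avg}
\frac1n\sum_{t=1}^n\Pp(Y_t\le y\mid A'_t=1)\le y-\frac{D_{\widehat\nu}(y)}8.
\end{equation}
Under Assumption~\ref{ass:sym}, without this conditioning, the pairs are i.i.d.\ and \eqref{eq:avg} holds with $\nu$ in place of $\widehat\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
(a) Let $g=g_{\nu/8}=1+(g_\nu-1)/8$ and $h=\hel(\nu/8)$. Under the null, $\E\prod_tg(Y_t)^{A_t'/2}=(1-\beta h)^n$. The function $g^{-1/2}$ is bounded and nonincreasing, and $g$ has distribution function $y-D_\nu(y)/8$. Under either alternative, \eqref{eq:avg} therefore gives
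\[
\frac1n\sum_t\E\,g(Y_t)^{-A'_t/2}\le1-\beta+\beta\int_0^1g^{-1/2}g=1-\beta h.
\]
By independence and the AM--GM inequality, $\E\prod_tg(Y_t)^{-A_t'/2}\le(1-\beta h)^n$. Markov's inequality bounds both errors by $e^{-n\beta h}$.

For $u\ge-1$ we have $|\sqrt{1+u/8}-1|\ge|\sqrt{1+u}-1|/16$. For $u\ge0$ this follows from concavity. For $u<0$ the left side is at least $|u|/16$, and $|\sqrt{1+u}-1|\le|u|$. Since $\hel(\nu)=\frac12\int(\sqrt{g_\nu}-1)^2$, we get $h\ge\hel(\nu)/256$.

(b) Take the null in which the tokens are i.i.d.\ uniform. Given everything generated before time $t$, the pair $(\zeta'_t,W'_t)$ has density
\[
\ell(\zeta,w)=1-|\nu|+V\int k(P_w)\,Q_t(w\mid\zeta,P)\,\xi(\mathrm dP)
\]
with respect to $\mu\otimes\Unif(\cW)$. Fix $w$. By symmetry of $\xi$, the image of the measure $VP_wk(P_w)\,\xi(\mathrm dP)$ under $P\mapsto P_w$ is $\nu$. Together with \eqref{eq:seq}, this gives $\int\ell(\cdot,w)\dd\mu=1$.

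If $\mu(G)=s$, then $\int_GQ_t(w\mid\zeta,P)\,\mu(\mathrm d\zeta)\le\min\{s,P_w\}$. Hence
\[
\int_G\ell(\cdot,w)\dd\mu\le(1-|\nu|)s+\int\min\{s/x,1\}\,\nu(\mathrm dx)=\int_{1-s}^1g_\nu.
\]
Both properties are preserved by averaging. They therefore hold for the density $\ell_t$ of $(\zeta'_t,W'_t)$ given only the observed past. Taking $G=\{\ell_t(\cdot,w)>u\}$ gives
\[
\int(\ell_t(\cdot,w)-u)_+\dd\mu\le\int_0^1(g_\nu-u)_+\qquad\text{for every }u\ge0.
\]
Both functions have mean one, so $\int\min\{\ell_t(\cdot,w),u\}\dd\mu\ge\int_0^1\min\{g_\nu,u\}$. The identity $\sqrt z=\frac14\int_0^\infty\min\{z,u\}u^{-3/2}\dd u$ then gives $\int\sqrt{\ell_t(\cdot,w)}\dd\mu\ge1-\hel(\nu)$.

Integrating out the positions from last to first, the two joint laws have Hellinger affinity at least $\{1-\hel(\nu)\}^n$. By Le Cam's inequality, the sum of the two errors is at least half the square of the affinity.

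(c) If $|\nu|\le3/4$, then $g_\nu\ge1/4$ and $\hel(\nu)\le1/2$. Thus $\{1-\hel(\nu)\}^2\ge e^{-3\hel(\nu)}$. By (b), total error at most $\eta$ requires $n\ge\log\{1/(2\eta)\}/\{3\hel(\nu)\}$. By (a), $n\ge256\log(2/\eta)/\hel(\nu)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The level follows from a union bound. Write $D=D_{\widehat\nu}$, $g=g_{\widehat\nu}$ and $u=\log(2L/\alpha)$. Define
\[
\Gamma=\max\bigl\{\min\{D(y),D(y)^2/s\}:\ s\in\{2^{-1},\dots,2^{-L}\},\ y\in\{s,1-s\}\bigr\}.
\]
We first show that the type II error is at most $\alpha$ if
\begin{equation}\label{eq:gamma}
n\beta\,\Gamma\ge1152\,u.
\end{equation}
Let $(s,y)$ attain the maximum, and put $\lambda=n\beta s$ and $d=n\beta D(y)/8$. Then \eqref{eq:gamma} gives $\min\{d,d^2/\lambda\}\ge18u$. By \eqref{eq:avg}, either $\E N^-(s)\le\lambda-d$ or $\E N^+(s)\ge\lambda+d$. By stochastic monotonicity we may assume equality. Consider any sum of independent Bernoulli variables with mean at most $\lambda+d$. By Bernstein's inequality, it deviates from its mean by at least $d/2$ in a given direction with probability at most
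\[
\exp\Bigl\{-\frac{d^2}{8\lambda+28d/3}\Bigr\}\le\exp\Bigl\{-\frac{\min\{d,d^2/\lambda\}}{18}\Bigr\}\le e^{-u}=\frac{\alpha}{2L}.
\]
Applied under the null, this shows that the scan rejects once the count is at least $d/2$ from $\lambda$ in the relevant direction. Applied under the alternative, it shows that this happens with probability at least $1-\alpha$.

(a) We have $2\hel(\widehat\nu)=\int(\sqrt g-1)^2\le\int\min\{|g-1|,(g-1)^2\}$, and $g-1=-D'$ almost everywhere. The function $D$ is concave, nonnegative and zero at $0$ and $1$. Hence $|D'(y)|\le D(y)/\min\{y,1-y\}$, and $D(y)\le2D(s)$ for $y\le s\le1/2$. On $[s/2,s]$ it follows that $|g-1|\le4D(s)/s$, so this interval contributes at most $8\Gamma$ to the integral. The same holds for $[1-s,1-s/2]$.

The levels $s>2^{-L}$ cover everything except two end intervals of length $s_0=2^{-L}\le1/n$. On these, $|g-1|\le g+1$, so together they contribute at most $4s_0+D(1-s_0)\le5s_0+\Gamma$. In total,
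\[
\hel(\widehat\nu)\le8L\Gamma+3/n.
\]
Since $u\ge\log2$, the condition in (a) implies \eqref{eq:gamma} for large enough $C$.

(b) For large enough $C$, the condition forces $\Delta\ge1/n$, so the grid contains a level $s\in(\Delta/2,\Delta]$. Every kept token has $x_t\le1-\Delta$, and so $d_{x_t}(s)=s$ by \eqref{eq:dx}. Hence $D(s)\ge\varepsilon s$ and $\Gamma\ge\varepsilon^2\Delta/2$, which gives \eqref{eq:gamma}.
\end{proof}

\end{document}
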